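# The Approximability Threshold of Fidelity-based Model Checking over Quantum Markov Chains

Claude

*Autonomous unpublished manuscript*

**Abstract.** The minimum fidelity of a noisy channel measures how well its worst input state survives. Checking fidelity formulas over quantum Markov chains reduces to computing this quantity, which is NP-hard to do exactly. We determine, under the exponential time hypothesis (ETH), how well it can be approximated in time polynomial in the dimension. Let $F$ be the squared minimum fidelity. We define a continuous curve $\sigma$ by an explicit variational problem. For constants $0<c<s$, distinguishing $F\le c$ from $F\ge s$ takes deterministic polynomial time if $s>\sigma(c)$. If $s<\sigma(c)$, it has no polynomial-time algorithm under ETH, and it is QMA(2)-complete for channels given by circuits. Under ETH, the approximation threshold of the worst-case error $1-F$ is a constant $\kappa$, determined by $\sigma$, with $1.1575\le\kappa\le1.165$. The Knill–Laflamme inequality gives the ratio $3/2$.

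**Keywords:** Model Checking, Quantum Computation, Fidelity, Approximation Algorithms, Computational Complexity

## 1. Introduction

Probabilistic model checking owes much of its success to its low cost: probabilistic computation tree logic can be checked over Markov chains in polynomial time [9]. Feng *et al.* [5] carried this approach over to quantum Markov chains (QMCs), whose transitions are weighted by super-operators. Their logic speaks about the probability of an event, but not about the damage done to the quantum state along the way. Xu *et al.* [19] therefore introduced a fidelity quantifier, which compares the minimum fidelity over all initial states with a threshold. They synthesized the super-operator of a path formula in polynomial time and decided the comparison by quantifier elimination, in time exponential in the dimension.

The expensive step concerns a standard quantity in quantum information [16, Sect. 9.3]. Johnston and Kribs [12] proved that the minimum fidelity is NP-hard to compute exactly, and bounded it by optimizing over separable states. Knill and Laflamme [13] and Barnum *et al.* [3] showed that the worst-case errors of a channel with and without an entangled reference differ by a factor of at most $3/2$. The former is the value of a convex program, so this gives a $3/2$-approximation of the latter. General algorithms for separable states do not settle the matter. That of Barak *et al.* [2] takes subexponential time. The polynomial-time algorithm of Malavolta [15] needs an operator of bounded Frobenius norm, which the fidelity does not provide.

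A verifier seldom needs the exact value, and would be content to separate good channels from clearly bad ones. In this paper, we determine how large that separation must be. Write $F$ for the squared minimum fidelity. The difficulty comes from one interference effect: the branch in which a state leaks into the environment can cancel a branch in which it is split between the output and the environment. We describe this effect by finite objects called *profiles*, which define a curve $\sigma$ and a constant $\kappa\in[1.1575,1.165]$. Every failure of our algorithm yields a profile, and every profile yields a hardness reduction. This pattern of argument is familiar from Raghavendra's work on constraint satisfaction [17].

The contributions are as follows.

1. For every fixed $\varepsilon>0$ and every explicitly given super-operator, a state of squared fidelity at most $\sigma(F)+\varepsilon$ is found in deterministic polynomial time. The error $1-F$ is approximated within the factor $\kappa+\varepsilon$, however small that error is (Theorems 5.5 and 5.6).
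2. Under ETH, neither guarantee can be improved by a constant, even for a QMC with one classical state. For instance, fidelity at most $0.01$ cannot be told from fidelity at least $0.27$ in polynomial time (Theorem 6.2).
3. For channels given by circuits, distinguishing $F\le c$ from $F\ge s$ is QMA(2)-complete for all constants $0<c<s<\sigma(c)$ (Theorem 6.2).

We have no closed form for $\kappa$. The exponent of the running time depends on $\varepsilon$ and is very large.

*Organization of the paper.* Section 2 fixes notation and states the results we rely on. Sections 3 and 4 introduce the gap problem and the threshold curve. Section 5 presents the algorithm, and Section 6 the matching lower bound. Section 7 concludes.

## 2. Preliminaries

Let $\mathcal H$ be a Hilbert space of dimension $d$, and let $[n]=\{1,\dots,n\}$. Inner products are antilinear in the first argument, and $P_U$ is the projector onto a subspace $U$. A *super-operator* $\mathcal E$ is always completely positive and trace-nonincreasing. It is a *channel* if it preserves the trace. Unless a circuit is mentioned, it is given by its $d^2\times d^2$ matrix, with entries in $\mathbb Q(\mathrm i)$.

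Kraus operators $E_1,\dots,E_m$ of $\mathcal E$, with $m\le d^2$, define a contraction $V=\sum_\ell E_\ell\otimes|\ell\rangle$ from $\mathcal H$ to $\mathcal H\otimes\mathcal K$, where $\mathcal K=\mathbb C^m$ is the *environment*. Then $\mathcal E(\rho)=\mathrm{tr}_{\mathcal K}V\rho V^\dagger$, and every contraction defines a super-operator in this way. Put
$$\mathcal E^c(\rho)=\mathrm{tr}_{\mathcal H}V\rho V^\dagger,\qquad E_e=(I\otimes e^\dagger)V\ \ (e\in\mathcal K),\qquad B(u,v)=(u^\dagger\otimes I)Vv\in\mathcal K .$$
We have
$$\|B(u,v)\|^2=\langle u,\mathcal E(vv^\dagger)u\rangle,\qquad \sum_i\|B(u_i,v)\|^2\le\|v\|^2\ \text{ for orthonormal }u_i. \tag{1}$$
In particular, $u\mapsto B(u,u)$ is $2$-Lipschitz on the unit ball. For unit vectors $\psi$, define
$$f(\psi)=\|B(\psi,\psi)\|^2,\qquad F(\mathcal E)=\min_\psi f(\psi),\qquad \eta(\mathcal E)=1-F(\mathcal E).$$
The *minimum fidelity* of [16, 19] is $\sqrt{F(\mathcal E)}$. We call $\eta(\mathcal E)$ the *worst-case error*.

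ETH implies that 3-SAT with $N$ clauses cannot be solved in time $2^{o(N)}$ [11]. QMA(2) is the class of promise problems with a polynomial-time quantum verifier that receives two unentangled proofs. The *best separable state* problem $\mathrm{BSS}_\delta$ takes an operator $0\le M\le I$ on $\mathbb C^n\otimes\mathbb C^n$ and asks to distinguish two cases:

- *yes:* $\langle w\otimes w,M(w\otimes w)\rangle\ge1-\delta^2$ for some unit vector $w$;
- *no:* $\langle u\otimes v,M(u\otimes v)\rangle\le\delta^2$ for all unit vectors $u,v$.

**Theorem 2.1** (Harrow and Montanaro [10, Sects. 3–4], building on [1]). *Fix $\delta>0$.*

1. *3-SAT with $N$ clauses reduces to $\mathrm{BSS}_\delta$ in time $\exp(\sqrt N\,\mathrm{polylog}\,N)$.*
2. *Every problem in QMA(2) has a verifier whose accepting operator is a yes-instance of $\mathrm{BSS}_\delta$ on yes-inputs and a no-instance on no-inputs. Any constant gap between completeness and soundness suffices for membership in QMA(2).*

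Equal proofs in the yes case are no restriction, since each prover may send both proofs.

**Theorem 2.2** (Garg *et al.* [8, Thm. 1.2]). *Assign Hermitian $d\times d$ matrices of norm at most $1$ and mean zero to the vertices of a regular expander of constant spectral gap. For $0<\varepsilon<1$, their average along a stationary random walk of length $k$ has norm at least $\varepsilon$ with probability at most $2d\exp(-\Omega(\varepsilon^2k))$.*

## 3. Fidelity Formulas with a Gap

**Definition 3.1** ([5]). A *QMC* over $\mathcal H$ consists of a finite set of classical states, labelled by atomic propositions, and super-operators $Q(q,q')$ such that $\sum_{q'}Q(q,q')$ is a channel for every state $q$.

The logic QCTL of [19] has atomic propositions, Boolean connectives and fidelity quantifiers $\mathfrak F_{\sim\tau}[\phi]$. Here $\sim$ is a comparison, $\tau\in[0,1]$ is rational, and $\phi$ is a next, bounded-until or until formula over state formulas. Let $\Delta_q(\phi)$ be the sum of the super-operators accumulated along the minimal finite paths from $q$ that witness $\phi$. Then $q$ satisfies $\mathfrak F_{\sim\tau}[\phi]$ if $\sqrt{F(\Delta_q(\phi))}\sim\tau$.

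We take step bounds to be written in unary. Once the state subformulas of $\phi$ are decided, the matrix of $\Delta_q(\phi)$ is computable in polynomial time [19, Thm. 5.8]. Conversely, every channel is $\Delta_q(\mathrm X\,\mathrm a)$ for a QMC with a single state labelled $\mathrm a$. So the following problem captures the cost of approximate model checking.

**Definition 3.2.** For constants $0\le c<s\le1$, the problem $\mathrm{Gap}(c,s)$ is to distinguish $F(\mathcal E)\le c$ from $F(\mathcal E)\ge s$.

**Example 3.3.** Let $M$ be an instance of $\mathrm{BSS}_\delta$. Take $\mathcal H=\mathbb Cz\oplus\mathbb C^n\oplus(\mathbb C^n\otimes\mathbb C^n)$ and $\mathcal K=\mathbb C^2\oplus\mathbb C^n$. Let $\beta_0,\beta_1,\beta_2\in\mathbb R^2$ have squared length $1/2$ and sum zero. For $v\in\mathbb C^n$ and $y\in\mathbb C^n\otimes\mathbb C^n$, put
$$Vz=z\otimes\beta_0,\qquad Vv=v\otimes\beta_1+\tfrac1{\sqrt2}\,z\otimes v,\qquad Vy=y\otimes\beta_2-\tfrac1{\sqrt2}\,My .$$
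The two tensor factors of $My$ are placed in the summands $\mathbb C^n$ of $\mathcal H$ and $\mathcal K$. For $\psi=az+v+y$,
$$B(\psi,\psi)=|a|^2\beta_0+\|v\|^2\beta_1+\|y\|^2\beta_2+\tfrac1{\sqrt2}\big(\bar av-(v^\dagger\otimes I)My\big).$$
If $M$ fixes $w\otimes w$, then $(z+w+w\otimes w)/\sqrt3$ has fidelity zero.

For a no-instance, the term containing $M$ has norm at most $\delta$. Without that term, the squared norm is $(3\|p\|^2-1)/4+p_0p_1/2$, where $p=(|a|^2,\|v\|^2,\|y\|^2)$. This convex function has minimum $1/20$, at $p=(0.3,0.3,0.4)$. So the minimum fidelity is at least $1/\sqrt{20}-\delta$.

## 4. The Threshold Curve

We now allow any number of summands. Write $i\star j=\max(i,j)$ for $i\ne j$, and $i\star i=i+1$.

**Definition 4.1.** A *profile* $\Pi$ with $J\ge0$ levels consists of:

- a real unit vector $(x_0,\dots,x_J)$ with $x_0\ge0$ and $x_1,\dots,x_J>0$;
- vectors $\beta_0,\dots,\beta_J$ in the unit ball of a finite-dimensional Hilbert space;
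- numbers $l_k,r_k\ge0$ with $\|\beta_k\|^2+l_k^2+r_k^2=1$ for $k\in[J]$;
- a real $J\times J$ matrix $A$ satisfying
$$\sum_{i\star j\ge h}A_{ij}^2\le\sum_{k\ge h}x_k^2r_k^2\qquad(h\in[J+1]). \tag{2}$$

Its two *values* are
$$\mathrm{Yes}(\Pi)=\Big\|\sum_{k=0}^Jx_k^2\beta_k\Big\|^2+\sum_{j=1}^J\Big(x_0x_jl_j-\sum_{i=1}^Jx_iA_{ij}\Big)^2,$$
$$\mathrm{No}(\Pi)=\min_p\Big(\Big\|\sum_{k=0}^Jp_k\beta_k\Big\|^2+p_0\sum_{k=1}^Jp_kl_k^2\Big),$$
where $p$ ranges over probability vectors.

Informally, level $k$ is kept with amplitude $\beta_k$, leaks with amplitude $l_k$, and splits with amplitude $r_k$. Condition (2) says that a split into levels $i$ and $j$ is paid for by levels $k\ge i\star j$. Example 3.3 corresponds to $J=2$, $x_k=1/\sqrt3$, $l_1=r_2=1/\sqrt2$ and the single nonzero entry $A_{11}=1/\sqrt6$. Its values are $0$ and $1/20$.

**Definition 4.2.** For $c>0$, let $\sigma(c)=\sup\{\mathrm{No}(\Pi):\mathrm{Yes}(\Pi)\le c\}$. Put
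$$\sigma(0)=\lim_{c\downarrow0}\sigma(c),\qquad\kappa=\sup_{0\le c<1}\frac{1-c}{1-\sigma(c)}.$$

**Lemma 4.3.** *The function $\sigma$ is nondecreasing and continuous, and $\min(c,1)\le\sigma(c)\le1$. Moreover, $1.1575\le\kappa\le1.165$ and $1/13\le\sigma(0)<1/7$.*

*Proof.* Monotonicity and $\sigma\le1$ are clear, and profiles with $J=0$ give $\sigma(c)\ge\min(c,1)$. Multiplying $\beta,l,A$ by $\theta\in(0,1]$, and enlarging the $r_k$ accordingly, multiplies both values by $\theta^2$. Hence $\sigma(\theta^2c)\ge\theta^2\sigma(c)$. With monotonicity this gives continuity for $c>0$, and continuity at $0$ holds by definition.

*Upper bounds.* Take a profile with $t=1-x_0^2>0$, since otherwise its two values coincide. Let $\bar\beta,l^2,r^2$ be the averages of $\beta_k,l_k^2,r_k^2$ over $k\in[J]$, with weights $x_k^2/t$. For $u\in[0,1]$,
$$g(u):=1-\|(1-u)\beta_0+u\bar\beta\|^2-u(1-u)l^2\le1-\mathrm{No}(\Pi),$$
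and $g(1)\ge l^2+r^2$ by convexity. Put $a_j=x_0x_jl_j$ and $b_j=\sum_ix_iA_{ij}$. Then
$$1-\mathrm{Yes}(\Pi)=g(t)+2\langle a,b\rangle-\|b\|^2. \tag{3}$$
Here $\|a\|=\sqrt{t(1-t)}\,l$. By (2) with $h=1$, we have $\|b\|=tr'$ for some $r'\le r$. Therefore
$$2\langle a,b\rangle-\|b\|^2\le2t\sqrt{t(1-t)}\,lr'-t^2r'^2\le\mu(l^2+r'^2)$$
for any $\mu>0$ with $\mu(\mu+t^2)-t^3(1-t)\ge0$. For $\mu=0.165$, this polynomial has its local minima at $t=0$ and $t=(3+\sqrt{3.72})/8$, and exceeds $7\cdot10^{-5}$ at both. So $1-\mathrm{Yes}(\Pi)\le1.165\,(1-\mathrm{No}(\Pi))$, which gives both upper bounds.

*Lower bounds.* Take $x_k^2=t/J$, $\beta_k=\bar\beta$, $l_k=l$ and $r_k=r$ for all $k\in[J]$, with $\|\beta_0\|=\|\bar\beta\|$ and $\|\beta_0-\bar\beta\|=l$. Then $\mathrm{No}(\Pi)=\|\bar\beta\|^2$, and $g$ is constantly $1-\|\bar\beta\|^2$. Let $A_{ii}=0$ and $J\to\infty$.

For $\sigma(0)$, choose $t=1/2$, $(\|\bar\beta\|^2,l^2,r^2)=(1,4,8)/13$, and $A_{ij}=r/(2J)$ for $i\ne j$. There are $2(k-1)$ pairs $i\ne j$ with maximum $k$, so (2) holds. We have $\beta_0=-\bar\beta$ and $b=(1-1/J)a$, so $\mathrm{Yes}(\Pi)\to0$.

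For $\kappa$, choose $t=3/5$, $(\|\bar\beta\|^2,l^2,r^2)=(4,3,1)/8$, and
$$A_{ij}=r\sqrt{\frac{t}{2J(\max(i,j)-1)}}\qquad(i\ne j).$$
Again (2) holds. Uniformly in $j$, we have $b_j=rtJ^{-1/2}(R(j/J)+o(1))$, where $R(y)=\sqrt2-\sqrt{y/2}$. Since $\int_0^1R=2\sqrt2/3$ and $\int_0^1R^2=11/12$, equation (3) gives
$$\frac{1-\mathrm{Yes}(\Pi)}{1-\mathrm{No}(\Pi)}\longrightarrow1+0.24-0.0825=1.1575.\qquad\square$$

## 5. Model Checking Algorithm

Fix $\delta\le1/10$ with $1/\delta$ an integer. A quantity is *bounded* if it is at most a function of $\delta$. Polynomials may depend on $\delta$, but the constants in $O(\delta)$ are absolute.

The algorithm maintains guesses $z$ for a part of a worst state. It treats each guess in three steps:

1. completing $z$ to a candidate state;
2. ordering the remaining directions by height and listing a few subspaces among them;
3. improving the guess within those subspaces.

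When no improvement is possible, a profile will bound the loss.

### 5.1. Completing a guess

We combine the Frank–Wolfe iteration [6] with the averaging over phases used for the $3/2$ bound [3, 13].

**Lemma 5.1.** *Let $d$ exceed a suitable bounded number, let $z$ be a unit vector, and put $L=B(z,\cdot)$. In polynomial time one can compute a unit vector $\chi(z)$ and subspaces $U\subseteq\mathcal H$, $\mathcal K_0\subseteq\mathcal K$ of bounded dimension, with $z\in U$ and $B(z,z)\in\mathcal K_0$, such that the following hold for $W=U^\perp$ and $P_0=P_{\mathcal K_0}$.*

*(a) For all unit vectors $w_1,\dots,w_J\in W$ and all probability vectors $p$,*
$$f(\chi(z))\le\Big\|p_0B(z,z)+\sum_{k=1}^Jp_kP_0B(w_k,w_k)\Big\|^2+p_0\sum_{k=1}^Jp_k\|Lw_k\|^2+\delta .$$

*(b) For $w\in W$, we have $Lw\perp\mathcal K_0$ and $\|B(w,z)\|\le\delta\|w\|$.*

*Proof.* Choose $N$ with $(10+4\ln N)/N\le\delta$, and assume $d>N$. For each $t\in\{0,1/N,\dots,1\}$, put
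$$a(v)=(1-t)B(z,z)+tB(v,v),\qquad b(v)=t(1-t)\|Lv\|^2 .$$
Let $y_0=0$. For $n\in[N]$, let $v_n$ minimize $2\,\mathrm{Re}\langle y_{n-1},a(v)\rangle+b(v)$ over unit vectors orthogonal to $z,v_1,\dots,v_{n-1}$. This is an eigenvector computation. Let $y_n$ be the average of $a(v_1),\dots,a(v_n)$.

Let $\chi(z)$ minimize $f$ among the vectors
$$\sqrt{1-t}\,z+\sqrt{t/N}\sum_n\xi_nv_n,\qquad\xi\in\{\pm1,\pm\mathrm i\}^N,$$
over all $t$. Let $\mathcal K_0$ be spanned by $B(z,z)$ and the $B(v_n,v_n)$ for all $t$. Let $U$ be spanned by $z$, the $v_n$ for all $t$, the space $L^\dagger\mathcal K_0$, and the eigenvectors of $\mathcal E(zz^\dagger)$ with eigenvalue above $\delta^2$. Then (b) holds, by (1).

For uniform $\xi$, the functions $1$, $\xi_n$, $\bar\xi_n$ and $\bar\xi_n\xi_{n'}$ ($n\ne n'$) are orthonormal. So, for fixed $t$, the mean of $f$ over $\xi$ is
$$\|y_N\|^2+\frac1N\sum_nb(v_n)+\frac{t(1-t)}N\sum_n\|B(v_n,z)\|^2+\frac{t^2}{N^2}\sum_{n\ne n'}\|B(v_n,v_{n'})\|^2 .$$
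The last two terms total at most $1/N$, by (1).

If $p_0=1$, then (a) follows by taking $t=0$. Otherwise let $\bar a,\bar b$ be the averages of $a(w_k),b(w_k)$ with weights $p_k/(1-p_0)$. We have the identity
$$n\|y_n\|^2-(n-1)\|y_{n-1}\|^2=2\,\mathrm{Re}\langle y_{n-1},a(v_n)\rangle-\|y_{n-1}\|^2+\tfrac1n\|a(v_n)-y_{n-1}\|^2 .$$
Add $b(v_n)$ to both sides. By the choice of $v_n$, and because $y_{n-1}\in\mathcal K_0$, the result is at most
$$2\,\mathrm{Re}\langle y_{n-1},P_0\bar a\rangle-\|y_{n-1}\|^2+\bar b+4/n\le\|P_0\bar a\|^2+\bar b+4/n .$$
Summing over $n$ gives $f(\chi(z))\le\|P_0\bar a\|^2+\bar b+(5+4\ln N)/N$. The function $\|P_0\bar a\|^2+\bar b$ is $5$-Lipschitz in $t$. Taking $t$ within $1/N$ of $1-p_0$ proves (a). $\square$

### 5.2. Ordering the remaining directions

Keep $z$ fixed, put $\mathcal K'=\mathcal K_0^\perp$, and regard $L$ as a contraction from $W$ to $\mathcal K'$. Let $n_0=\max(1,\dim\mathcal K_0)$. Consider five completely positive trace-nonincreasing maps on block-diagonal operators $\rho\oplus\rho'$ on $W\oplus\mathcal K'$. Their outputs, each placed in the appropriate block, are
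$$\Psi_1:\ P_W\mathcal E(\rho)P_W,\qquad\Psi_2:\ P_{\mathcal K'}\mathcal E^c(\rho)P_{\mathcal K'},\qquad\Psi_3:\ L\rho L^\dagger,$$
$$\Psi_4:\ L^\dagger\rho'L,\qquad\Psi_5:\ \frac1{n_0}\sum_eP_WE_e^\dagger\rho E_eP_W,$$
where $e$ runs over an orthonormal basis of $\mathcal K_0$.

Let $\Psi$ be their average, and let $\Gamma=\sum_{n\ge0}2^{-n}\Psi^n(I)$. This block-diagonal operator is computed by solving the linear system $\Gamma=I+\Psi(\Gamma)/2$. It satisfies
$$I\le\Gamma\le2(d+d^2)I,\qquad\Psi_\nu(\Gamma)\le10\,\Gamma\quad(\nu\in[5]). \tag{4}$$

Put $D=10n_0\delta^{-8}$, and call the eigenvalues of $\Theta=-\log_D\Gamma$ *heights*. A vector has heights in a set if it lies in the corresponding spectral subspace. A unit vector $u$ with heights at most $h$ satisfies $uu^\dagger\le D^h\Gamma$. Hence, for a unit vector $v$ with heights at least $h+1$,
$$\langle v,\Psi_\nu(uu^\dagger)v\rangle\le10/D=\delta^8/n_0 . \tag{5}$$
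So transitions to greater heights are negligible.

Transitions within a bounded range of heights can be searched exhaustively. The next lemma derandomizes the random contractions used in tensor decomposition [14]. Related covering arguments appear in [4].

**Lemma 5.2.** *Let $H_1,\dots,H_m$ be Hermitian $d\times d$ matrices with $\|\sum_iH_i^2\|$ bounded. In polynomial time one can list Hermitian matrices such that every $\sum_ie_iH_i$, with $e\in\mathbb R^m$ and $\|e\|\le1$, is within $\delta$ of a listed one in operator norm.*

*Proof.* After rescaling the matrices and $\delta$, assume $\sum_iH_i^2\le I$. Let $g_1,\dots,g_m$ be four-wise independent uniform signs on a sample space $\Omega$ of polynomial size [18]. Put $X=\sum_ig_iH_i$ and $\xi=\sum_ig_ie_i$. Then
$$\mathbb E\,\xi X=\sum_ie_iH_i,\qquad\mathbb E\xi^2\le1,\qquad\mathbb E\xi^4\le3,\qquad\mathbb EX^2\le I .$$
Also
$$\mathbb EX^4\le\sum_{i,j}\big(H_i^2H_j^2+H_iH_j^2H_i+H_iH_jH_iH_j\big)\le3I,$$
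where the third sum is bounded by the operator Cauchy–Schwarz inequality.

Let $R=\lceil8/\delta\rceil$. Obtain $X'$ from $X$ by replacing eigenvalues of modulus above $R$ by zero. Let $\xi'$ be zero if $|\xi|>R$, and otherwise let it be $\xi$ rounded towards zero to a multiple of $1/R$. Then $\mathbb E(X-X')^2\le3I/R^2$ and $\mathbb E(\xi-\xi')^2\le4/R^2$. For a real random variable $\zeta$ and a random Hermitian matrix $Y$, we have $\|\mathbb E\,\zeta Y\|^2\le\mathbb E\zeta^2\cdot\|\mathbb EY^2\|$. Hence
$$\|\mathbb E\,\xi X-\mathbb E\,\xi'X'\|\le4/R\le\delta/2 .$$

Take an explicit constant-degree expander on $\Omega\times\Omega$ [18], and identify each vertex with its first coordinate. Since $\|\xi'X'\|\le R^2$, Theorem 2.2 provides a walk along which the average of $\xi'X'$ is within $\delta/2$ of its mean. Its length $k$ is a bounded multiple of $\log2d$, independent of $e$.

List the matrices $\frac1k\sum_n\alpha_nX'(o_n)$ for all walks $o_1,\dots,o_k$ and all $\alpha_n\in[-R,R]\cap R^{-1}\mathbb Z$. This list has polynomial size and does not depend on $e$. $\square$

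A *window* is an interval $\omega=[2n,\,2n+2\delta^{-2}-2)$ with $n\in\mathbb Z$. Let $W_\omega\subseteq W$ be the spectral subspace of $\Theta$ for $\omega$. Let $\mathcal K_\omega\subseteq\mathcal K'$ be the spectral subspace for $\omega$ widened by $1$ at each end, again as a half-open interval. By (4), only polynomially many windows have $W_\omega\ne0$.

**Lemma 5.3.** *For each window $\omega$, one can list in polynomial time subspaces $Y\subseteq W_\omega$ of bounded dimension with the following property. For every $e\in\mathcal K_\omega$ with $\|e\|\le1$, some listed $Y$ satisfies*
$$|\mathrm{Re}\langle e,B(w,w)\rangle|\le4\delta\quad\text{for all unit }w\in W_\omega\text{ with }\|P_Yw\|\le\delta .$$

*Proof.* Let $P=P_{W_\omega}$ and $C=10D^{2/\delta^2}$. Since $P\le D^{\sup\omega}\Gamma$, inequality (4) shows that $\mathcal E(P)$ compressed to $W_\omega$ and $\mathcal E^c(P)$ compressed to $\mathcal K_\omega$ both have norm at most $C$.

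Put $G_e=PE_eP$ and $H_e=(G_e+G_e^\dagger)/2$. The map $e\mapsto H_e$ is real-linear, and $\langle w,H_ew\rangle=\mathrm{Re}\langle e,B(w,w)\rangle$ for $w\in W_\omega$. Summing over an orthonormal basis of $\mathcal K_\omega$ gives
$$\sum_e(H_e^2+H_{\mathrm ie}^2)=\tfrac12\sum_e(G_e^\dagger G_e+G_eG_e^\dagger)\le\tfrac12\big(P+P\mathcal E(P)P\big)\le CP .$$
So Lemma 5.2 applies on $W_\omega$. For each listed matrix $\tilde H$, let $Y$ be spanned by its eigenvectors with eigenvalue of modulus above $2\delta$. Keep $Y$ if $\dim Y\le C/\delta^2$.

Given $e$, choose $\tilde H$ with $\|\tilde H-H_e\|\le\delta$. We have $\mathrm{tr}\,H_e^2\le\langle e,\mathcal E^c(P)e\rangle\le C$, so Weyl's inequality shows that the corresponding $Y$ is kept. For $w$ as in the statement,
$$|\langle w,H_ew\rangle|\le\delta+2\delta+(1+\delta)\delta^2\le4\delta.\qquad\square$$

Let $\mathcal U(z)$ consist of $U$ and of all spaces $U+Y$, where $Y$ is listed for some window.

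### 5.3. Extracting a profile

**Lemma 5.4.** *Let $\psi$ be a unit vector such that*
$$\|P_{U'}\psi\|^2\le|\langle z,\psi\rangle|^2+\delta^4\qquad\text{for all }U'\in\mathcal U(z). \tag{6}$$
*Then there is a profile $\Pi$ with $\mathrm{Yes}(\Pi)\le f(\psi)+O(\delta)$ and $\mathrm{No}(\Pi)\ge f(\chi(z))-O(\delta)$.*

*Proof.* We first divide $\psi$ into levels, then estimate the transitions between them, and finally check the profile and its values.

*Levels.* The *mass* of a set of heights is the squared norm of the corresponding component of $P_W\psi$. Cut the real line into the segments $[2n,2n+2)$. Discard one residue class of $n$ modulo $\delta^{-2}$ with mass at most $\delta^2$. What remains is a sequence of windows, separated by gaps of length $2$. Ignore those of mass zero.

Start with each window as a group, and merge two neighbouring groups whenever their total mass is at most $\delta^2$. At the end there are $J\le3\delta^{-2}$ groups, which we number by increasing height. Write the component of $P_W\psi$ in group $k$ as $x_kw_k$, with $x_k>0$ and $\|w_k\|=1$. If $x_k>\delta$, then group $k$ is a single window.

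Adjust the phase of $\psi$ so that $x_0=\langle z,\psi\rangle\ge0$. By (6) for $U'=U$,
$$\Big\|\psi-x_0z-\sum_{k=1}^Jx_kw_k\Big\|^2=1-\sum_{k=0}^Jx_k^2\le2\delta^2. \tag{7}$$

*Transitions.* Let $R_k$ be the spectral projector of $\Theta$ on $\mathcal K'$ for the convex hull of group $k$, widened by $1$ at each end. These projectors are mutually orthogonal. Let $e_k$ be the normalization of $R_kLw_k$, or zero if that vector vanishes. Put
$$\beta_0=B(z,z),\quad\beta_k=P_0B(w_k,w_k),\quad l_k=\|Lw_k\|,\quad a_{ijk}=-\mathrm{Re}\langle e_j,B(w_i,w_k)\rangle .$$
The following estimates hold.

- (i) $|\mathrm{Re}\langle e_j,Lw_k\rangle-l_k\mathbf 1_{j=k}|\le2\delta^4$. Indeed, (5) for $\Psi_3$ and $\Psi_4$ bounds by $\delta^4$ the parts of $Lw_k$ above and below the range of $R_k$, respectively.
- (ii) $\|P_0B(w_i,w_k)\|\le\delta^4$ for $i\ne k$. Use (5) for $\Psi_1$ if $i>k$, and for $\Psi_5$ if $i<k$.
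- (iii) $|a_{ijk}|\le\delta^4$ for $k<\max(i,j)$. Use (5) for $\Psi_1$ if $i>k$, and for $\Psi_2$ if $j>k$.
- (iv) $|a_{kkk}|\le4\delta$ if $x_k>\delta$. Take the space $Y$ that Lemma 5.3 provides for $e_k$. By (6), $\|P_Y\psi\|\le\delta^2$, so $\|P_Yw_k\|=\|P_Y\psi\|/x_k\le\delta$.

*The profile.* Call a pair $(i,j)$ *dropped* if $i=j$ and $x_i\le\delta$, and *kept* otherwise. For $\alpha\in\mathbb R^J$, put $v_\alpha=\sum_k\alpha_kw_k$ and define
$$\Lambda\alpha=\Big(\big(\mathrm{Re}\langle e_j,Lv_\alpha\rangle\big)_j,\ \big(P_0B(w_i,v_\alpha)\big)_i,\ \big(\textstyle\sum_ka_{ijk}\alpha_k\big)_{(i,j)\text{ kept}}\Big),$$
$$\Lambda'\alpha=\Big((l_j\alpha_j)_j,\ (\alpha_i\beta_i)_i,\ \big(\textstyle\sum_{k\ge i\star j}a_{ijk}\alpha_k\big)_{(i,j)\text{ kept}}\Big).$$
The vectors $z,w_1,\dots,w_J$ are orthonormal. The nonzero $e_j$ are orthonormal and orthogonal to $\mathcal K_0$. So (1) and Bessel's inequality give $\|\Lambda\|\le1$, and this would remain true with the dropped pairs included.

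The difference $\Lambda-\Lambda'$ has two kinds of entries. Those covered by (i)–(iii) number at most $3J^3$ and have size at most $2\delta^4$, so they contribute at most $18\delta$ to the norm. Those covered by (iv) lie in distinct rows and columns, so they contribute at most $4\delta$. Thus $\|\Lambda-\Lambda'\|\le22\delta$, and $\theta\Lambda'$ is a contraction for $\theta=1/(1+22\delta)$.

Let $A_{ij}=\sum_{k\ge i\star j}a_{ijk}x_k$ for kept pairs, and $A_{ij}=0$ for dropped ones. Applying $\theta\Lambda'$ to a basis vector gives $\theta^2(\|\beta_k\|^2+l_k^2)\le1$. Applying it to $\alpha_k=x_k\mathbf 1_{k\ge h}$ gives
$$\theta^2\sum_{i\star j\ge h}A_{ij}^2\le\sum_{k\ge h}x_k^2\big(1-\theta^2\|\beta_k\|^2-\theta^2l_k^2\big).$$
Hence, with $x=(x_0,\dots,x_J)$, the data $x/\|x\|$, $\theta\beta$, $\theta l$ and $\theta A/\|x\|$ determine a profile $\Pi$.

*Its values.* Lemma 5.1(a) gives $\mathrm{No}(\Pi)\ge\theta^2(f(\chi(z))-\delta)$.

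Now take $\alpha=(x_1,\dots,x_J)$. By (7) and Lemma 5.1(b), $B(\psi,\psi)$ is within $O(\delta)$ of
$$y=x_0^2\beta_0+x_0Lv_\alpha+\sum_{i=1}^Jx_iB(w_i,v_\alpha).$$
So the tuple $\big(P_0y,(\mathrm{Re}\langle e_j,y\rangle)_j\big)$ has norm at most $\sqrt{f(\psi)}+O(\delta)$. The dropped pairs contribute at most $\delta$ to this tuple, because each carries a factor $x_j\le\delta$. Apart from them and from $x_0^2\beta_0$, the tuple is the image of $\Lambda\alpha$ under a linear map of norm at most $1$. Replacing $\Lambda$ by $\Lambda'$ therefore changes it by $O(\delta)$, and produces
$$\Big(\sum_{k=0}^Jx_k^2\beta_k,\ \Big(x_0x_jl_j-\sum_ix_iA_{ij}\Big)_j\Big).$$
The norm of this tuple is $\|x\|^2\theta^{-1}\sqrt{\mathrm{Yes}(\Pi)}$. By (7), $\mathrm{Yes}(\Pi)\le f(\psi)+O(\delta)$. $\square$

### 5.4. Deciding the fidelity formulas

We reach a guess satisfying (6) by an energy increment, as in the weak regularity lemma [7].

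> **Algorithm 1.** Searching for a state of small fidelity.
>
> **Input:** a super-operator $\mathcal E$. **Output:** a unit vector.
>
> 1. If $d$ is too small for Lemma 5.1, return the best point of a $\delta$-net of the unit sphere.
> 2. Let $Z$ consist of one arbitrary unit vector.
> 3. Repeat $2\delta^{-4}$ times: for each $z$ in $Z$ at the start of the round and each $U'\in\mathcal U(z)$, add to $Z$ a $(\delta^4/4)$-net of the unit sphere of $U'$.
> 4. Return the vector $\chi(z)$, $z\in Z$, with the least value of $f$.

*Complexity.* Each net has bounded size, so each round multiplies $|Z|$ by a polynomial. The number of rounds is bounded, so the total time is polynomial.

We have written the algorithm with exact spectral decompositions, but finite precision suffices. Take $V$ and the guesses to be rational, so that spans and orthogonal complements are exact. Every operator that is diagonalized has polynomial norm. It can be replaced by an inverse-polynomially close one with rational eigenvalues and rational spectral projectors. No separation of eigenvalues is used, and the errors are absorbed by the $O(\delta)$ terms and by slightly changing the constants in (4).

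**Theorem 5.5** (Approximation). *For every fixed $\varepsilon>0$, a deterministic polynomial-time algorithm finds, for any super-operator $\mathcal E$, a unit vector $\chi$ with*
$$F(\mathcal E)\le f(\chi)\le\sigma(F(\mathcal E))+\varepsilon .$$
*In particular, $\mathrm{Gap}(c,s)$ is solvable in polynomial time whenever $s>\sigma(c)$.*

*Proof.* The case of small $d$ is clear. Let $\psi$ minimize $f$. Suppose that (6) fails for some $z\in Z$ and some $U'$. The next round adds a point $z'$ within $\delta^4/4$ of the normalization of $P_{U'}\psi$, and
$$|\langle z',\psi\rangle|^2>|\langle z,\psi\rangle|^2+\delta^4/2 .$$
This cannot happen $2\delta^{-4}$ times in succession. So some $z\in Z$ satisfies (6), and Lemma 5.4 gives $f(\chi(z))\le\sigma(F(\mathcal E)+O(\delta))+O(\delta)$. By Lemma 4.3, $\sigma$ is uniformly continuous, so a small enough $\delta$ suffices. $\square$

Good channels have very small errors, for which an additive guarantee says little. We therefore amplify the error before running the algorithm.

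**Theorem 5.6** (Relative error). *For every fixed $\varepsilon>0$, a deterministic polynomial-time algorithm finds, for any super-operator $\mathcal E$, a unit vector $\chi$ with $1-f(\chi)\ge\eta(\mathcal E)/(\kappa+\varepsilon)$.*

*Proof.* Write $\eta=\eta(\mathcal E)$. Fix a basis vector $u$, and put $b=B(u,u)$, $C_\ell=E_\ell-b_\ell I$ and
$$G=I-V^\dagger V+\sum_\ell C_\ell^\dagger C_\ell\ge0 .$$
Expanding gives, for unit $\psi$,
$$1-f(\psi)=\langle\psi,G\psi\rangle-\sum_\ell|\langle\psi,C_\ell\psi\rangle|^2 . \tag{8}$$

We claim that $\|G\|\le38\eta$. For every unit $v$,
$$\|Vv-v\otimes B(v,v)\|^2=\|Vv\|^2-f(v)\le\eta .$$
Apply this to $u$, to a unit vector $v\perp u$, and to $(u+v)/\sqrt2$. Linearity gives $\|B(v,v)-b\|\le\sqrt2(2+\sqrt2)\sqrt\eta$, and hence $\|Vv-v\otimes b\|\le6\sqrt\eta$. Together with the bound at $u$, this yields $\|\sum_\ell C_\ell^\dagger C_\ell\|\le37\eta$. Finally $I-V^\dagger V\le\eta I$, which proves the claim.

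If $G=0$, then $\eta=0$ by (8). Otherwise let $\theta=\delta/\|G\|$, and let $\mathcal E'$ have the Kraus operators $\sqrt\theta\,C_\ell$ and $\sqrt{I-\theta G}$. It is trace-nonincreasing. Both $G$ and the map $\rho\mapsto\sum_\ell C_\ell\rho C_\ell^\dagger$ are computed exactly from the matrix of $\mathcal E$, so a small $\eta$ causes no loss of precision.

Let $f'$ be the squared fidelity function of $\mathcal E'$. By (8), $1-f'(\psi)-\theta(1-f(\psi))$ is the variance of $\sqrt{I-\theta G}$ in $\psi$, which lies in $[0,\delta^2]$. Theorem 5.5 with accuracy $\delta^2$ gives $\chi$ with $1-f'(\chi)\ge\eta(\mathcal E')/\kappa-\delta^2$. Thus
$$\theta(1-f(\chi))\ge\theta\eta/\kappa-2\delta^2 .$$
Since $\theta\eta\ge\delta/38$, we obtain $1-f(\chi)\ge(1/\kappa-76\delta)\eta$. $\square$

**Corollary 5.7** (Model checking). *Fix $\varepsilon>0$. A QCTL formula can be checked over a QMC in polynomial time under the following promise. For each subformula $\mathfrak F_{\sim\tau}[\phi]$ and each state $q$, the number $F=F(\Delta_q(\phi))$ satisfies $F>\tau^2$ or $\sigma(F)+\varepsilon<\tau^2$.*

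*Proof.* Process the subformulas from the inside out. Compute each $\Delta_q(\phi)$ by [19, Thm. 5.8] and apply Theorem 5.5. By the promise, $f(\chi)$ and $F$ lie strictly on the same side of $\tau^2$. $\square$

## 6. The Matching Lower Bound

Example 3.3 used one and two copies of a witness. To realize an arbitrary profile, we place the copies at the leaves of a random tree.

**Lemma 6.1.** *Fix a profile $\Pi$ with $J\ge1$ and a number $\delta\in(0,1)$. From an instance $M$ of $\mathrm{BSS}_\delta$ one can construct in polynomial time a channel $\mathcal E$ such that:*

- *$F(\mathcal E)\le\mathrm{Yes}(\Pi)+O(\delta)$ for yes-instances;*
- *$F(\mathcal E)\ge\mathrm{No}(\Pi)-O(\delta)$ for no-instances.*

*If $M$ is given as the accepting operator of a circuit, then a circuit for such a channel can be constructed in polynomial time.*

*Proof.* *The trees.* There are numbers $\pi_{ijk}\ge0$, vanishing unless $k\ge i\star j$, such that
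$$\sum_k\pi_{ijk}=A_{ij}^2,\qquad\sum_{i,j}\pi_{ijk}\le x_k^2r_k^2 .$$
To find them, serve the pairs $(i,j)$ in decreasing order of $i\star j$. Condition (2) ensures that the permitted levels never run out. Quotients with numerator zero are read as zero below.

Grow an ordered binary tree with labels in $[J]$ as follows. Independently of other nodes, a node labelled $k$ gets children labelled $(i,j)$ with probability $(1-\delta)\pi_{ijk}/(x_k^2r_k^2)$, and is a leaf otherwise. At most one child has label $k$, no child has a larger label, and each node is a leaf with probability at least $\delta$. By induction on the root label, the tree is almost surely finite. Let $\Pr(T)$ be the probability of a finite labelled tree $T$, given its root label.

*The super-operator.* Let $\mathcal H_T$ be the tensor product of one copy of $\mathbb C^n$ for each leaf of $T$. Let $\mathcal H_k$ be the direct sum of the $\mathcal H_T$ with root label $k$, and put
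$$\mathcal H_+=\bigoplus_{k\in[J]}\mathcal H_k,\qquad\mathcal H=\mathbb Cz\oplus\mathcal H_+,\qquad\mathcal K=\mathrm{span}(\beta_0,\dots,\beta_J)\oplus\mathcal H_+ .$$
These spaces will be truncated to finite dimension later.

Define a splitting map $S:\mathcal H_+\to\mathcal H_+\otimes\mathcal H_+$. It vanishes on one-node trees. Suppose that $T$ has root label $k$ and subtrees $T',T''$ with root labels $i,j$. On $\mathcal H_T$, the map $S$ is the identification $\mathcal H_T=\mathcal H_{T'}\otimes\mathcal H_{T''}$, multiplied by $\sqrt{\pi_{ijk}}/A_{ij}$. For fixed $T',T''$, the squares of these factors sum over $k$ to at most $1$. So $S$ is a contraction, by the Cauchy–Schwarz inequality.

Let $\hat M$ act on $\mathcal H_+\otimes\mathcal H_+$ by applying $M$ to the first leaves of the two trees. Define
$$Vz=z\otimes\beta_0,\qquad Vv=v\otimes\beta_k+l_k\,z\otimes v-r_k\hat MSv\quad(v\in\mathcal H_k). \tag{9}$$
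The three branches have mutually orthogonal ranges. For $\psi=az+\sum_kv_k$ with $v_k\in\mathcal H_k$,
$$\|V\psi\|^2\le|a|^2+\sum_k(\|\beta_k\|^2+l_k^2)\|v_k\|^2+\Big\|\sum_kr_kv_k\Big\|^2=\|\psi\|^2,$$
so $V$ is a contraction. With $v=\sum_kv_k$,
$$B(\psi,\psi)=|a|^2\beta_0+\sum_k\|v_k\|^2\beta_k+\bar a\sum_kl_kv_k-(v^\dagger\otimes I)\hat MS\sum_kr_kv_k . \tag{10}$$

*No-instances.* For unit vectors $u,e\in\mathcal H_+$, the two first leaves of $u\otimes e$ are in a product of mixed states. Hence
$$\|\hat M(u\otimes e)\|^2\le\langle u\otimes e,\hat M(u\otimes e)\rangle\le\delta^2 .$$
So, for unit $\psi$, the last term of (10) has norm at most $\delta$. The sum of the other terms has squared norm at least $\mathrm{No}(\Pi)$. Therefore $\sqrt{f(\psi)}\ge\sqrt{\mathrm{No}(\Pi)}-\delta$.

*Yes-instances.* Let $w$ be the witness. Let $\Omega_k\in\mathcal H_k$ be the unit vector whose component in $\mathcal H_T$ is $\sqrt{\Pr(T)}\,w\otimes\dots\otimes w$. Take $\psi=x_0z+\sum_kx_k\Omega_k$. Since the two subtrees of the root grow independently,
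$$S\sum_kr_kx_k\Omega_k=\sqrt{1-\delta}\sum_{i,j,k}\frac{\pi_{ijk}}{A_{ij}}\,\Omega_i\otimes\Omega_j=\sqrt{1-\delta}\sum_{i,j}A_{ij}\,\Omega_i\otimes\Omega_j .$$
The first leaves of this vector are in the state $w\otimes w$, and $\|(I-M)(w\otimes w)\|\le\delta$. So (10) is within $2\delta$ of
$$\sum_{k=0}^Jx_k^2\beta_k+\sum_j\Big(x_0x_jl_j-\sum_ix_iA_{ij}\Big)\Omega_j,$$
whose squared norm is $\mathrm{Yes}(\Pi)$.

*A finite channel.* Keep only the trees with at most $R$ nodes. Choose $R$, depending only on $\Pi$ and $\delta$, so that the last $\psi$ is within $\delta$ of a unit vector in the truncated space. Subtrees of kept trees are kept, so $V$ restricts to this space, whose dimension is polynomial in $n$.

We may pad $\mathcal H_1$ with extra dimensions on which $S$ and $\hat M$ vanish, without affecting either estimate. So assume $d\ge1/\delta$. Round the fixed coefficients to rationals, keeping $V$ a contraction and changing it by at most $\delta$. Finally, output $I/d$ with the missing trace. This gives a channel and raises $f$ by at most $1/d$.

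*A circuit.* Encode $\mathcal H_T$ by a label of constant size and $R$ witness registers, with the unused registers set to zero. Encode $z$ likewise, and treat all other basis states as padding.

Controlled on the level, prepare a register with amplitudes $\|\beta_k\|,l_k,r_k$, and run the corresponding branch of (9). On $z$, run the first branch with amplitude $\|\beta_0\|$ and fail otherwise. Each branch consists of reversible tests, contractions on the labels, controlled permutations of registers and at most one use of $M$. Each contraction is a unitary followed by a test. For $M$, run the verifier, test for acceptance, run it backwards, and test that its ancillas are zero.

The ranges of the three branches can be told apart reversibly, so the branch register can be erased. Discard the environment, and output $I/d$ if any test has failed. Approximating the gates over a universal set changes $f$ by at most $\delta$. $\square$

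**Theorem 6.2** (Hardness). *Let $0<c<s<\sigma(c)$ be constants.*

1. *Under ETH, $\mathrm{Gap}(c,s)$ cannot be solved in time $\exp(\log^{2-\nu}m)$ on inputs of size $m$, for any $\nu>0$. This holds already for channels, and so for the formula $\mathfrak F_{\le\tau}[\mathrm X\,\mathrm a]$, with $c\le\tau^2<s$, over one-state QMCs.*
2. *For channels given by circuits, $\mathrm{Gap}(c,s)$ is QMA(2)-complete.*

*Moreover, under ETH, no polynomial-time algorithm computes a number in $[\eta(\mathcal E)/\kappa',\eta(\mathcal E)]$ for all channels $\mathcal E$, for any constant $1\le\kappa'<\kappa$.*

*Proof.* By continuity of $\sigma$, there is a profile with $\mathrm{Yes}(\Pi)<c$ and $\mathrm{No}(\Pi)>s$. It has $J\ge1$, because its two values differ. For small enough $\delta$, Lemma 6.1 reduces $\mathrm{BSS}_\delta$ to $\mathrm{Gap}(c,s)$. By Theorem 2.1(1), an algorithm as in item 1 would solve 3-SAT with $N$ clauses in time $2^{o(N)}$. Theorem 2.1(2) gives the hardness in item 2.

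For membership in QMA(2), let the proofs be $u$ and $v$, and put $\theta=(s-c)/2$. With probability $1-\theta$, run the swap test and accept on the symmetric outcome. With probability $\theta$, apply $\mathcal E$ to $u$, run the swap test, and accept on the antisymmetric outcome.

If $F\le c$, two copies of a worst state are accepted with probability at least $1-\theta+\theta(1-c)/2$. If $F\ge s$, put $\gamma^2=1-|\langle u,v\rangle|^2$ with $\gamma\ge0$. Then $\langle v,\mathcal E(uu^\dagger)v\rangle\ge s-\gamma$, and the acceptance probability is at most
$$1-\theta+\frac{\theta(1-s)}2+\frac{\theta\gamma-(1-\theta)\gamma^2}2\le1-\theta+\frac{\theta(1-s)}2+\frac{\theta^2}4 .$$
The gap is at least $3\theta^2/4$, which suffices by Theorem 2.1(2).

Finally, let $1\le\kappa'<\kappa$. By Definition 4.2 and continuity, there are constants $0<c<s<\sigma(c)$ with $(1-c)/\kappa'>1-s$. A $\kappa'$-approximation of $\eta$ would solve this gap problem, contradicting item 1. $\square$

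**Example 6.3.** By Lemma 4.3, $\sigma(0.01^2)\ge1/13>0.27^2$. So telling minimum fidelity at most $0.01$ from at least $0.27$ is QMA(2)-complete for circuits, and under ETH it takes superpolynomial time for explicit channels. On the other hand, $\sigma(0.01^2)\le1-0.9999/1.165<0.38^2$. So for explicit channels, telling at most $0.01$ from at least $0.38$ takes polynomial time.

## 7. Conclusion

We located, under ETH, the boundary between the tractable and the intractable gaps for fidelity formulas over QMCs. Above the curve $\sigma$, a deterministic polynomial-time algorithm replaces quantifier elimination and returns a state of small fidelity as a witness. Below it, for $c>0$, the problem is at least as hard as finding a best separable state, and is QMA(2)-complete for circuits. For the worst-case error, the threshold ratio is $\kappa\approx1.16$.

The following questions remain open:

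- a closed form for $\sigma$ or $\kappa$;
- the boundary cases $s=\sigma(c)$, and $c=0$ with $s\le\sigma(0)$;
- a practical algorithm with ratio close to $\kappa$;
- whether the circuit problem lies in QMA when $s>\sigma(c)$.

## References

[1] S. Aaronson, S. Beigi, A. Drucker, B. Fefferman, P. Shor. The power of unentanglement. *Theory of Computing* 5, 2009.

[2] B. Barak, P. K. Kothari, D. Steurer. Quantum entanglement, sum of squares, and the log rank conjecture. *STOC*, 2017.

[3] H. Barnum, E. Knill, M. A. Nielsen. On quantum fidelities and channel capacities. *IEEE Transactions on Information Theory* 46, 2000.

[4] F. G. S. L. Brandão, A. W. Harrow. Estimating operator norms using covering nets. arXiv:1509.05065, 2015.

[5] Y. Feng, N. Yu, M. Ying. Model checking quantum Markov chains. *Journal of Computer and System Sciences* 79, 2013.

[6] M. Frank, P. Wolfe. An algorithm for quadratic programming. *Naval Research Logistics Quarterly* 3, 1956.

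[7] A. Frieze, R. Kannan. Quick approximation to matrices and applications. *Combinatorica* 19, 1999.

[8] A. Garg, Y. T. Lee, Z. Song, N. Srivastava. A matrix expander Chernoff bound. *STOC*, 2018. arXiv:1704.03864.

[9] H. Hansson, B. Jonsson. A framework for reasoning about time and reliability. *IEEE Real-Time Systems Symposium*, 1989.

[10] A. W. Harrow, A. Montanaro. Testing product states, quantum Merlin–Arthur games and tensor optimization. *Journal of the ACM* 60, 2013. arXiv:1001.0017.

[11] R. Impagliazzo, R. Paturi, F. Zane. Which problems have strongly exponential complexity? *Journal of Computer and System Sciences* 63, 2001.

[12] N. Johnston, D. W. Kribs. Quantum gate fidelity in terms of Choi matrices. *Journal of Physics A* 44, 2011. arXiv:1102.0948.

[13] E. Knill, R. Laflamme. Theory of quantum error-correcting codes. *Physical Review A* 55, 1997.

[14] T. Ma, J. Shi, D. Steurer. Polynomial-time tensor decompositions with sum-of-squares. *FOCS*, 2016.

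[15] G. Malavolta. Quantum separability in polynomial time. arXiv:2607.23773, 2026.

[16] M. A. Nielsen, I. L. Chuang. *Quantum Computation and Quantum Information*. Cambridge University Press, 2000.

[17] P. Raghavendra. Optimal algorithms and inapproximability results for every CSP? *STOC*, 2008.

[18] S. P. Vadhan. Pseudorandomness. *Foundations and Trends in Theoretical Computer Science* 7, 2012.

[19] M. Xu, J. Fu, J. Mei, Y. Deng. An algebraic method to fidelity-based model checking over quantum Markov chains. arXiv preprint, January 2021.
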